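# Subspace Approximation for τ > 2: A Smaller Exponent and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ points in $\mathbb R^d$, we seek a $k$-dimensional subspace that minimizes, up to a factor $1+\varepsilon$, the $L_\tau$ norm of the Euclidean distances to the points. For every $\tau\in[2,\infty]$ we give a randomized algorithm with running time $nd\cdot 2^{O(kT\log^2(2k/\varepsilon))}$, where $T=\min\{\tau/\varepsilon,\sqrt{\tau k/\varepsilon},k/\varepsilon\}$. The bound of Shyamalkumar and Varadarajan has $\tau k/\varepsilon$ in place of $T$. Under the randomized Exponential Time Hypothesis, our exponent is optimal up to polylogarithmic factors, in all three parameters at once, whenever $k$, $1/\varepsilon$ and $\tau\varepsilon$ are at least polylogarithmic. For lines it is optimal in the same sense for all $\tau>2$.

**Keywords** Subspace approximation · Semidefinite rounding · Exponential Time Hypothesis

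## 1 Introduction

A subspace that lies close to a set of points gives a compact description of them. Least squares finds one that is close on average. When large errors on individual points matter more, a higher power of the distance is the appropriate loss, and the problem becomes NP-hard. This paper studies how much exponential time an accurate solution then requires.

Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $d(p,F)$ be the Euclidean distance from $p$ to a linear subspace $F$. The *fit* of $F$ is
$$\mathcal{RD}_\tau(F,P)=\Big(\sum_{p\in P}d(p,F)^\tau\Big)^{1/\tau},$$
read as a maximum when $\tau=\infty$. Write $\mathrm{OPT}(P)$ for the least fit of a $k$-subspace, that is, a linear subspace of dimension $k$. A *$(1+\varepsilon)$-approximation* is a $k$-subspace with fit at most $(1+\varepsilon)\mathrm{OPT}(P)$.

For $\tau=2$, the singular value decomposition solves the problem exactly. For $\tau=\infty$, Har-Peled and Varadarajan [14] and Panigrahy [17] gave approximation schemes that are linear in $nd$ but doubly exponential in $k$.

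For general finite $\tau\ge1$, Shyamalkumar and Varadarajan [20] obtained the running time $nd\cdot2^{O((\tau k^2/\varepsilon)\log^2(k/\varepsilon))}$. Later work used dimension reduction and coresets to separate the exponential term from the input size [4, 7, 9]. For fixed $\tau>2$, Lin, Mirrokni and Woodruff [16], improving on Woodruff and Yasuda [23], reduce the input to about $k^{\tau/2}/\varepsilon^2$ points. Bhaskara et al. [2] combine coresets with guessing to treat constrained variants. These results leave a search that costs $\exp(\mathrm{poly}(k/\varepsilon))$. For $\tau>2$ we know of no published exponent below $k^2/\varepsilon$.

In polynomial time, semidefinite programming gives a factor $O(\sqrt\tau)$ for $\tau>2$ [6] and $O(\sqrt{\log n})$ for $\tau=\infty$ [21]. When $k$ is part of the input and $\tau>2$, there is no polynomial-time approximation scheme unless P = NP [11].

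### 1.1 Results and Techniques

Define
$$T=T(k,\tau,\varepsilon)=\min\Big\{\frac\tau\varepsilon,\ \sqrt{\frac{\tau k}{\varepsilon}},\ \frac k\varepsilon\Big\}.$$
All implied constants in this paper are absolute. In particular, they do not depend on $\tau$.

**Theorem 1.1** *Let $1\le k<d$, $0<\varepsilon<1$ and $\tau\in[2,\infty]$. A randomized algorithm with running time $nd\cdot2^{O(k)}\varepsilon^{-O(1)}$ finds a $(1+\varepsilon)$-approximation with probability at least $2^{-O(kT\log^2(2k/\varepsilon))}$.*

Repetition gives the following form, proved in the Appendix.

**Corollary 1.2** *For $\tau\in[2,\infty]$, a $(1+\varepsilon)$-approximation can be found with probability at least $1/2$ in time $nd\cdot2^{O(kT\log^2(2k/\varepsilon))}$. For $\tau=\infty$ and $n\ge2$, one may replace $T$ by $\min\{\varepsilon^{-2}\log n,\ \varepsilon^{-1}\sqrt{k\log n},\ k/\varepsilon\}$.*

The table compares this exponent with that of [20], omitting the common logarithmic factor.

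| Range of $\tau$ | Exponent $kT$ | Factor saved over $\tau k^2/\varepsilon$ |
|---|---|---|
| $\tau\le\varepsilon k$ | $\tau k/\varepsilon$ | $k$ |
| $\varepsilon k\le\tau\le k/\varepsilon$ | $k^{3/2}\sqrt{\tau/\varepsilon}$ | $\sqrt{\tau k/\varepsilon}$ |
| $\tau\ge k/\varepsilon$ | $k^2/\varepsilon$ | $\tau$ |

Our lower bound applies within each of the three ranges.

**Theorem 1.3** *There is a constant $c$ with the following property. Let $E=kT\ge c$, and suppose that either*

*(a) $k$, $1/\varepsilon$ and $\tau\varepsilon$ are all at least $\log^cE$, where $\tau=\infty$ is allowed, or*

*(b) $k=1$ and $\tau\ge2+1/\log E$.*

*Then 3SAT with at most $E/\log^cE$ clauses reduces, in randomized time $2^{O(\sqrt E)}$, to finding a $(1+\varepsilon)$-approximation with these values of $k$, $\tau$ and $\varepsilon$.*

The randomized Exponential Time Hypothesis excludes time $2^{o(\ell)}$ for 3SAT with $\ell$ clauses [15]. It therefore excludes time $(nd)^{O(1)}2^{E/\log^{c+1}E}$ along any efficiently computable sequence of such parameters in which $E$ tends to infinity with bounded consecutive ratios.

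The algorithm relaxes rank-$k$ projectors to matrices $0\preceq X\preceq I$ of trace at most $k$. Suppose that the mass missing from the top $k$ eigenvalues of $X$ is at least $t$ times the next eigenvalue. We show that $X$ can then be rounded with relative loss $O((\tau/t)\min\{1,k/t\})$. Simply keeping the top $k$ eigenvectors loses $O(k/t)$. For a suitable $t=O(T)$, one of these losses is at most $\varepsilon$.

We search for such a matrix near a current subspace. If the search fails, it produces a short list of $(k+1)$-subspaces, one of which is closer to the optimum by a factor $1-\Omega(1/t)$. We guess that subspace and a direction to delete from it. This costs $O(k\log(2k/\varepsilon))$ bits and happens $O(t\log(2k/\varepsilon))$ times.

### 1.2 Discussion of Related Work

The closest work is [20], which improves a line by guessing inside a plane and builds a $k$-subspace one line at a time. Our guess inside a $(k+1)$-subspace generalizes that step and improves all $k$ directions together. Our initial crude solution uses the sampling and rotation argument of [20].

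The relaxation comes from [6, 21], but we round it differently. Turning a failure to round into a cutting plane goes back to Carr et al. [3]. The alternative between rounding and making progress by a guess also underlies correlation rounding [1]. Our analysis of the random subspace uses Gaussian integration by parts together with Poincaré-type inequalities, a method applied to the same kind of matrix by Hachem et al. [12]. Related formulas for expected projectors appear in [5]. Testing whether a vector has coordinates of equal magnitude, as we do in Sect. 5.1, is also the mechanism behind the hardness results of [11].

**Organization of the Paper** Section 2 collects tools and conditions the input. Section 3 proves the rounding theorem, and Sect. 4 uses it to prove Theorem 1.1. Section 5 proves Theorem 1.3.

## 2 Preliminaries

We write $|v|$ for the Euclidean norm and $|v|_M^2=v^\top Mv$. For matrices, $\|M\|$ is the operator norm, $\|M\|_F$ is the Frobenius norm, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. The orthogonal projector onto $F$ is $\Pi_F$. For a random scalar or vector $\xi$, put $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. The notation $\alpha\lesssim\beta$ means $\alpha=O(\beta)$. The algorithm uses real arithmetic, with Gaussian sampling and polynomial-time eigendecomposition as primitives.

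We use four known facts. Here $G$ is a matrix of independent standard Gaussians and $r\ge2$.

- **(F1)** [19] For Lipschitz $\phi$, we have $\|\phi(G)-\mathbb E\phi(G)\|_r\lesssim\sqrt r\,\|\nabla\phi(G)\|_r$.
- **(F2)** [13, Prop. 10.1], combined with (F1). For fixed $U,V$, the $L_r$ norm of $\|UGV\|$ is at most $\|U\|\|V\|_F+\|U\|_F\|V\|+O(\sqrt r\,\|U\|\|V\|)$.
- **(F3)** [13, Prop. A.3] If $G$ is $h\times m$ with $\max\{m,2\}\le h/2$, then $\Pr(\sqrt h/\sigma_{\min}(G)\ge u)\le(2e/u)^{h/2}$ for all $u\ge2e$.
- **(F4)** [10, Thms. 1.1 and 1.5] Given $v_1,\dots,v_n\in\mathbb R^d$ and an integer $\ell$, let $M_0=\sum v_iv_i^\top$. In time $O(nd\ell)$ one can compute, in factored form, a matrix $M\succeq0$ of rank at most $\ell$ with $0\preceq M_0-M\preceq(\operatorname{tr}M_0/\ell)I$.

The next lemma lets us work with additive errors.

**Lemma 2.1** *There is a constant $c_0$ such that the following holds for $0<\delta\le1/2$. In time $nd\cdot k^{O(1)}$, with probability at least $2^{-k}$, one can find either a $k$-subspace of fit zero, or an invertible linear map $\Phi$ and the set $P'=\Phi P$ such that:*

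1. *$\mathrm{OPT}(P')\le\mathrm{OPT}(P)$ and $\mathrm{OPT}(P')^2\ge\delta2^{-c_0k}\,\mathcal{RD}_\tau(\{0\},P')^2$.*
2. *If $\mathcal{RD}_\tau(F,P')\le2\,\mathrm{OPT}(P')$, then $\mathcal{RD}_\tau(\Phi^{-1}F,P)\le(1+\delta)\mathcal{RD}_\tau(F,P')$.*

*Proof* Sample $p\in P$ with probability proportional to $|p|^\tau$, or take a longest point if $\tau=\infty$. Let $\alpha$ be the sine of the angle between $p$ and an optimal subspace. By Markov's inequality, $\alpha\,\mathcal{RD}_\tau(\{0\},P)\le2\,\mathrm{OPT}(P)$ with probability at least $1/2$. Rotating the optimal subspace to contain $p$ changes its projector by $\alpha$ in operator norm, so its fit at most triples.

Project along $p$ and repeat with $k-1$. With probability at least $2^{-k}$, the sampled input points span a subspace $F_0$ of fit $\Lambda\le3^k\mathrm{OPT}(P)$. If the fit becomes zero at any stage, we are done. So assume $\Lambda>0$ and $\dim F_0=k$.

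Let $\psi(v)$ be the $\ell_\tau$ norm of $(p^\top v)_{p\in P}$. It is a norm on $F_0$, and $\psi(v)\le\Lambda|v|$ on $F_0^\perp$. Choose $v_1\in F_0$ with $\psi(v_1)=1$. The equality case of Hölder's inequality gives a linear functional $\phi_1$ with $\phi_1(v_1)=1$ and $|\phi_1|\le\psi$. Continuing inside $F_0\cap\ker\phi_1$, we obtain $v_1,\dots,v_k$ and $\phi_1,\dots,\phi_k$.

For $v=\sum c_iv_i$, applying $\phi_i$ gives $|c_i|\le\psi(v)+\sum_{l<i}|c_l|$. Hence $\psi(v)\le\sum|c_i|\le2^k\psi(v)$. Define $Uv=2^{-k}(c_1,\dots,c_k)$ on $F_0$ and $U=0$ on $F_0^\perp$. Then
$$\psi(v)\le2^k\sqrt k\,|Uv|\quad(v\in F_0),\qquad |Uv|\le\psi(v)+\Lambda|v|\quad(v\in\mathbb R^d).$$
Put $H=3\Lambda/\sqrt\delta$ and $\Phi=(I+U^\top U/H^2)^{-1/2}$, so that $|\Phi v|^2+|U\Phi v|^2/H^2=|v|^2$. Since $\Phi$ is a contraction, $\mathrm{OPT}(P')\le\mathrm{OPT}(P)\le\Lambda$.

Let $F$ be as in part 2, and let $v\perp F$ be a unit vector. Then $\psi(\Phi v)\le2\Lambda$, so $|U\Phi v|\le3\Lambda$ and $|\Phi v|^2\ge1-\delta$. The orthogonal complement of $\Phi^{-1}F$ is $\Phi(F^\perp)$. Therefore
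$$d(p,\Phi^{-1}F)=\max_v\frac{p^\top\Phi v}{|\Phi v|}\le(1+\delta)\,d(\Phi p,F).$$
This proves part 2, and it also gives $\mathrm{OPT}(P')\ge3^{-k}\Lambda/2$. Finally, for an orthonormal basis $(e_i)$ of $F_0$,
$$\mathcal{RD}_\tau(\{0\},P')\le\Lambda+\sum_i\psi(\Phi e_i)\le\Lambda+2^kk^{3/2}H,$$
which completes part 1. $\square$

**Definition 1** Let $\mathcal K=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le k\}$. For $X\in\mathcal K$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\lambda(X)=\lambda_{k+1},\qquad s(X)=k-\sum_{i\le k}\lambda_i.$$
Note that $\lambda(X)\le s(X)\le k$.

## 3 Rounding to $k$-Subspaces

**Theorem 3.1** *There is a constant $C_0\ge1$ with the following property. Let $2\le\tau<\infty$ and $t\ge C_0\tau$, and let $X\in\mathcal K$ satisfy $0<\lambda(X)\le s(X)/t$. There is a random $k$-subspace $F$ such that, for every $a\in\mathbb R^d$,*
$$\big(\mathbb E\,d(a,F)^\tau\big)^{2/\tau}\le\Big(1+C_0\frac\tau t\min\Big\{1,\frac kt\Big\}\Big)\,a^\top(I-X)a.$$
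*Given the nonzero eigenpairs of $X$, one can sample $F$ in time $d\cdot\mathrm{poly}(\operatorname{rank}X,1/\lambda(X))$.*

We first define a random subspace. We then bound the fluctuations of its projector, and use these bounds to estimate the mean.

### 3.1 The Random Subspace

Write $\lambda=\lambda(X)$ and $s=s(X)$. We may assume $t=s/\lambda$, since the claimed bound decreases in $t$. We may also assume $\operatorname{tr}X=k$. Otherwise, spread the missing trace evenly over $\lceil k/\lambda\rceil$ new coordinates, which changes neither $\lambda$ nor $s$. Projecting the resulting subspace back to $\mathbb R^d$, and enlarging it to dimension $k$ if necessary, increases no distance.

Work in an eigenbasis of $X$. Throughout this section, $i\le k<j$ and $a=(x,y)$ with $x\in\mathbb R^k$. Put
$$b_i=1-\lambda_i,\qquad B=\operatorname{diag}(b_i),\qquad A=\operatorname{diag}(\lambda_j),\qquad\mu=\|B\|.$$
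Then $\operatorname{tr}A=\operatorname{tr}B=s$, $\|A\|=\lambda$ and $0<\mu\le\min\{s,1-\lambda\}$. Define
$$\Sigma=A(I-A)^{-1},\qquad\Gamma=B(I-B)^{-1},\qquad Z=s^{-1/2}\,\Sigma^{1/2}G\,\Gamma^{1/2},$$
and let $F=\{(c,Zc):c\in\mathbb R^k\}$. Rows of $Z$ with $\lambda_j=0$ vanish, which gives the sampling time.

Let $Q=\Pi_F$, $Q'=I-Q$, $S=(I+Z^\top Z)^{-1}$ and $S'=(I+ZZ^\top)^{-1}$. The first block of $Qa$ is $c_a=S(x+Z^\top y)$, and the second block of $Q'a$ is $r_a=S'(y-Zx)$. Moreover,
$$|Qa|=|x+Z^\top y|_S,\qquad d(a,F)=|Q'a|=|y-Zx|_{S'}.\tag{1}$$

**Lemma 3.2** *Let $N\ge1$ be the least number with $S\preceq N(I-B)$ and $S'\preceq N(I-A)$. Then $\|N\|_r\lesssim1$ for $r\le t/8$.*

*Proof* The first condition says that $I+\Gamma\preceq N(I+Z^\top Z)$. If $\mu\le15/16$, it holds with $N=16$. Otherwise $\lambda<1/16$. Split the first $k$ coordinates into those with $b_i>1/2$ and the rest, and write $c=(c_1,c_2)$, $G=[G_1,G_2]$ and $Z=[Z_1,Z_2]$ accordingly. The first group has at most $2s\le t/8$ members.

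Let $\nu=\sigma_{\min}((A/s)^{1/2}G_1)$. Since $\Sigma\succeq A$, and $\Gamma\preceq I$ on the second group,
$$|c|_\Gamma\le|c|+|Z_1c_1|/\nu\le|c|+(|Zc|+\|Z_2\|\,|c|)/\nu.$$
So the first condition holds with $N\lesssim1+(1+\|Z_2\|^2)/\nu^2$. The variables $Z_2$ and $\nu$ are independent. We have $\|\Sigma\|\le2\lambda$ and $\operatorname{tr}\Sigma\le2s$, and the second block of $\Gamma$ has trace at most $2s$. By (F2), the $L_{2r}$ norm of $\|Z_2\|$ is $O(1)$.

Next, $\nu^2$ is the least eigenvalue of $\sum_j(\lambda_j/s)g_jg_j^\top$, where the $g_j$ are the rows of $G_1$. The weights $\lambda_j/s$ sum to one and are at most $1/h$, where $h=\lfloor t\rfloor$. They are therefore a convex combination of uniform distributions on $h$-sets. Since $\nu^{-2r}$ is convex in the weights, it suffices to consider one such distribution. Integrating (F3), with $2r\le h/3$, gives $\|\nu^{-1}\|_{2r}\lesssim1$.

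The second condition is immediate if $\lambda\le15/16$. Otherwise $\mu<1/16$, and the same argument applies to $Z^\top$, with $s/\mu\ge t$ in place of $t$. $\square$

### 3.2 Fluctuations and Means

Put
$$D_a=a^\top(I-X)a=|x|_B^2+|y|_{I-A}^2,\qquad R_a=|x|_B^2+\lambda|y|_{I-A}^2.$$

**Lemma 3.3** *For $2\le r\le t/32$ and all coordinates $u,v$,*
$$\big\|d(a,F)^2-\mathbb E\,d(a,F)^2\big\|_r\lesssim\sqrt{rD_aR_a/t}+rD_a/t,\tag{2}$$
$$\operatorname{Var}Q_{uv}\lesssim\big(\lambda_u(1-\lambda_v)+\lambda_v(1-\lambda_u)\big)/t.\tag{3}$$

*Proof* Write $x=x_1+x_2$, where $x_1$ keeps the coordinates with $b_i>1/2$. Both $|x_1|$ and $|x_2|_\Gamma$ are at most $\sqrt2\,|x|_B$. By (1),
$$|Q'a|\le|x_1|+\sqrt N\,|y-Zx_2|_{I-A}.$$
By (F2), the vector $(I-A)^{1/2}Zx_2=(A/s)^{1/2}G\Gamma^{1/2}x_2$ has $L_r$ norm $O(|x|_B)$ for $r\le t$. Hölder's inequality and Lemma 3.2 now give the first bound below, for $r\le t/8$. The second follows in the same way with the two blocks exchanged.
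$$\|Q'a\|_r\lesssim\sqrt{D_a},\qquad\|Qa\|_r\lesssim|x|_{I-B}+\big(1+\sqrt{r\mu/s}\big)|y|_A.\tag{4}$$

Let $\rho_a=|r_a|_\Sigma$ and $\kappa_a=|c_a|_\Gamma$. Since $\Sigma^{1/2}S'\Sigma^{1/2}\preceq NA$ and $\Gamma^{1/2}S\Gamma^{1/2}\preceq NB$, we have
$$\rho_a\le\sqrt{N\lambda}\,|Q'a|,\qquad\kappa_a\le\sqrt N\,|Qa|.\tag{5}$$
We claim that, for $r\le t/16$,
$$\|\rho_a\|_r\lesssim\sqrt{\lambda D_a},\qquad\|\kappa_a\|_r\lesssim\sqrt{R_a}+\sqrt{rD_a/t}.\tag{6}$$
The first bound follows from (4) and (5). For the second, suppose first that $\lambda>1/2$. Then $\Gamma\preceq2B\preceq I$, so $\kappa_a\le\sqrt2|x|_B+|Q'a|$. As $D_a\le2R_a$, the bound follows from (4).

If $\lambda\le1/2$, write $a=(x_2,Zx_2)+(x_1,y-Zx_2)$. The first summand lies in $F$, so
$$\kappa_a\le|x_2|_\Gamma+\sqrt N\big(|x_1|+|Zx_2|+|Q(0,y)|\big).$$
Now use $I\preceq2(I-A)$, the estimate for $Zx_2$ above, (4), and $\lambda/s=1/t$. This proves (6).

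Differentiating the projector gives
$$\partial Q/\partial Z_{ji}=Q'e_je_i^\top Q+Qe_ie_j^\top Q'.\tag{7}$$
Hence the gradient of $a^\top Qa'$ with respect to $G$ has norm at most $(\rho_a\kappa_{a'}+\rho_{a'}\kappa_a)/\sqrt s$. Taking $a'=a$ and applying (F1) and (6) proves (2). For a coordinate vector $e_u$, the bounds (4), (5) and $\mu\le s$ give $\|\kappa_{e_u}\|_4\lesssim\sqrt{\lambda_u}$. Also $D_{e_u}=1-\lambda_u$. Applying (F1) with $r=2$ proves (3). $\square$

**Lemma 3.4** $\ \mathbb E\,d(a,F)^2=D_a+O(R_a/t)$.

*Proof* Negating a row or column of $G$ conjugates $Q$ by a coordinate reflection, so $\mathbb EQ$ is diagonal. Write $\mathbb EQ_{ii}=\lambda_iu_i$ and $\mathbb EQ'_{jj}=(1-\lambda_j)u_j$. By Lemma 3.2, $0<u_i,u_j\lesssim1$.

Since $\lambda_j\le\lambda_i$, inequality (3) bounds both $\mathbb EQ_{ij}^2$ and $|\operatorname{Cov}(Q_{ii},Q'_{jj})|$ by $O(\lambda_i(1-\lambda_j)/t)$. Gaussian integration by parts and (7) give
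$$\mathbb E[Z_{ji}Q_{ji}]=\frac{b_i\lambda_j}{s\lambda_i(1-\lambda_j)}\,\mathbb E\big[Q_{ii}Q'_{jj}-Q_{ij}^2\big]=\frac{b_i\lambda_j}{s}\big(u_iu_j+O(1/t)\big).$$
As $Q_{ji}=(ZS)_{ji}$, we have $\sum_jZ_{ji}Q_{ji}=1-Q_{ii}$ and $\sum_iZ_{ji}Q_{ji}=1-Q'_{jj}$. Define the weighted averages $\alpha=\sum_j\lambda_ju_j/s$ and $\beta=\sum_ib_iu_i/s$. Summing over $j$, or over $i$, and rearranging yields
$$u_i=\frac{1+O(b_i/t)}{1+b_i(\alpha-1)},\qquad u_j=\frac{1+O(\lambda_j/t)}{1+\lambda_j(\beta-1)}.\tag{8}$$
In particular, $u_i$, $u_j$, $\alpha$ and $\beta$ are all $\Theta(1)$.

The number $1/(1+b_i(\alpha-1))$ lies between $1$ and $1/\alpha$. The number $1/\alpha$ lies between the least and greatest of the $1/u_j$. Thus (8) gives
$$|\beta-1|\le|1/\alpha-1|+O(1/t),\qquad|1/\alpha-1|\le\lambda|\beta-1|+O(1/t).$$
If $\lambda\le1/2$, it follows that $\alpha,\beta=1+O(1/t)$. Otherwise $\mu\le1/2$, and exchanging the blocks gives the same conclusion. Substituting into (8), we obtain $\mathbb EQ'_{ii}=b_i(1+O(1/t))$ and $\mathbb EQ'_{jj}=(1-\lambda_j)(1+O(\lambda/t))$. $\square$

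*Proof of Theorem 3.1* If $D_a=0$, then $d(a,F)=0$ almost surely, so assume $D_a>0$. Let $q=\lceil\tau/2\rceil$ and $M=\max\{D_a,\mathbb E\,d(a,F)^2\}$. Put $\xi=(d(a,F)^2-\mathbb E\,d(a,F)^2)/M$.

Then $\mathbb E\xi=0$ and $d(a,F)^2\le M(1+\xi)$. Expanding, and using (2) and $\binom qr\le(eq/r)^r$, we get
$$\mathbb E(1+\xi)^q\le1+\sum_{r\ge2}(z/r)^{r/2}+\sum_{r\ge2}\big(O(q/t)\big)^r,\qquad z=O\Big(\frac{q^2R_a}{tD_a}\Big).$$
The first sum is at most $3(e^z-1)$, as one sees by bounding each half-integer power by the sum of the two neighbouring integer powers. For large $C_0$, the whole expression is therefore $\exp(O(z+q^2/t^2))$. Take $q$th roots, note that $z/q=O(1)$, and apply Lemma 3.4. For a constant $C_1$, this gives
$$\|d(a,F)^2\|_q\le D_a+C_1\frac\tau tR_a+C_1\frac\tau{t^2}D_a.\tag{9}$$

If $\lambda>1/2$, then $t<2k$ and (9) proves the theorem.

Otherwise, apply the construction with $\theta A$ and $\theta B$ in place of $A$ and $B$, where $\theta=(1+C_1\tau/t)^{-1}$. This leaves $t$ unchanged. The first two terms of (9) become at most
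$$|x|_B^2+|y|^2-\theta|y|_A^2+C_1\frac{\tau\lambda}t|y|^2\le D_a+2C_1\frac{\tau\lambda}t|y|^2\le\Big(1+4C_1\frac{\tau\lambda}t\Big)D_a.$$
The third becomes at most $2C_1\tau D_a/t^2$. Both $\lambda$ and $1/t$ are at most $\min\{1,k/t\}$, which finishes the proof. $\square$

## 4 Efficient Computation of Nearly Optimal Subspaces

### 4.1 The Algorithm

Let $\delta=\varepsilon/8$ and apply Lemma 2.1, stopping if it finds a subspace of fit zero. Rename the resulting set $P$ and scale it so that $\mathcal{RD}_\tau(\{0\},P)=1$. The output is mapped back by $\Phi^{-1}$ at the end. Set
$$t=\lceil C_0T(k,\tau,\delta)\rceil,\quad\gamma=\frac1{4t},\quad\eta=\delta^22^{-c_0k},\quad g=\min\Big\{\eta,\frac{\gamma\delta}4\Big\},\quad J=\Big\lceil\frac{(k+1)^2}{g^2}\Big\rceil.$$
For $X\in\mathcal K$, let $f(X)$ be the $\ell_{\tau/2}$ norm of $(p^\top(I-X)p)_{p\in P}$. Thus $f(\Pi_F)=\mathcal{RD}_\tau(F,P)^2$. Call $X$ *roundable* if $\lambda(X)\le\max\{\delta,s(X)/t\}$.

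Choose $V$ uniformly among the multiples of $\eta$ in $(0,1+\eta]$, and let $F$ be any $k$-subspace. Perform one *round* for each of $\sigma=k,(1-\gamma)k,(1-\gamma)^2k,\dots$, up to and including the first value that is at most $\delta/2$.

A round starts with $X=0$ and an empty list, and takes at most $J$ steps. Each step uses the first of the following cases that applies.

1. If $\langle\Pi_F,X\rangle<k-(1+\gamma)\sigma$, put $M=\Pi_F$.
2. If $f(X)>V+2\eta$, choose weights $w_p\ge0$, of norm one in the dual of $\ell_{\tau/2}$, with $\sum_pw_p\,p^\top(I-X)p=f(X)$. Let $M$ be the matrix given by (F4) for $M_0=\sum_pw_p\,pp^\top$ and $\ell=\lceil k/\eta\rceil$.
3. If $X$ is not roundable, let $H$ be the span of its top $k+1$ eigenvectors. Add $H$ to the list and put $M=-\Pi_H$.
4. Otherwise *accept* $X$ and halt. If $\lambda(X)\le\delta$, return the span of its top $k$ eigenvectors. If not, return a sample from Theorem 3.1.

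In cases 1–3, replace $X$ by the point of $\mathcal K$ nearest to $X+\frac g{k+1}M$ in Frobenius norm.

After $J$ steps without acceptance, choose $H$ uniformly from the list and a uniformly random unit vector $u\in H$. Start the next round with $F=H\cap u^\perp$. If the list is empty or no round remains, return an arbitrary $k$-subspace.

### 4.2 Running Time

Since $t=O(k/\varepsilon)$, the numbers $J$ and $\ell$, and the number of rounds, are all at most $2^{O(k)}\varepsilon^{-O(1)}$. Projection onto $\mathcal K$ replaces each eigenvalue $z$ by $\min\{1,\max\{0,z-\theta\}\}$, where $\theta\ge0$ is the least value for which the trace is at most $k$. It does not increase rank.

Every iterate therefore has rank at most $J(\ell+k+1)$ and can be stored in factored form. Theorem 3.1 is invoked only when $\lambda(X)>\delta$. The total time is $nd\cdot2^{O(k)}\varepsilon^{-O(1)}$.

### 4.3 Performance

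Assume that Lemma 2.1 succeeds and that $\mathrm{OPT}^2\le V\le\mathrm{OPT}^2+\eta$, where $\mathrm{OPT}=\mathrm{OPT}(P)$. This has probability $2^{-O(k)}\varepsilon^{O(1)}$, and it implies $\eta\le\delta\,\mathrm{OPT}^2$. Let $\Pi^*$ project onto an optimal $k$-subspace. For any subspace $H$, define
$$\Delta(H)=k-\langle\Pi_H,\Pi^*\rangle.$$

**Lemma 4.1** *Suppose that a round starts with $\Delta(F)\le\sigma$. Then either it accepts, or its list contains an $H$ with $\Delta(H)\le(1-2\gamma)\sigma$.*

*Proof* Suppose that neither happens. We show that $\langle M,\Pi^*-X\rangle\ge g$ at every step. Note that $\sigma\ge\delta/4$, so $\gamma\sigma\ge g$.

In case 1, the inequality follows from $\langle\Pi_F,\Pi^*\rangle\ge k-\sigma$.

In case 2, Hölder's inequality gives $\operatorname{tr}M_0\le1$ and $\langle M_0,\Pi^*-X\rangle\ge f(X)-f(\Pi^*)>2\eta$. Since $0\preceq M_0-M\preceq(\eta/k)I$, replacing $M_0$ by $M$ loses at most $\eta$.

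In case 3, case 1 does not apply, so $s(X)\le k-\langle\Pi_F,X\rangle\le(1+\gamma)\sigma$. As $X$ is not roundable,
$$k-\langle\Pi_H,X\rangle=s(X)-\lambda(X)\le(1-4\gamma)(1+\gamma)\sigma\le(1-3\gamma)\sigma.$$
By assumption $\Delta(H)>(1-2\gamma)\sigma$, so $\langle-\Pi_H,\Pi^*-X\rangle\ge\gamma\sigma$.

In every case $\|M\|_F^2\le k+1$, and projection onto $\mathcal K$ does not increase the distance to $\Pi^*$. Each step thus decreases $\|X-\Pi^*\|_F^2$ by at least $g^2/(k+1)$. This quantity starts at $k$, so $J$ steps are impossible. $\square$

**Lemma 4.2** *If $X$ is accepted, then with probability at least $\delta/2$ the returned subspace has squared fit at most $(1+\delta)^2f(X)$.*

*Proof* If $\lambda(X)\le\delta$, the returned subspace $F'$ satisfies $(1-\delta)(I-\Pi_{F'})\preceq I-X$, which suffices.

Otherwise $\delta<\lambda(X)\le s(X)/t\le k/t$, so $t<k/\delta$. It follows that $\tau<k/\delta$ and
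$$T(k,\tau,\delta)=\min\{\tau/\delta,\sqrt{\tau k/\delta}\}\ge\tau.$$
Hence Theorem 3.1 applies, with $C_0(\tau/t)\min\{1,k/t\}\le\delta$. Summing over $P$ bounds the expected $\tau$th power of the fit by $((1+\delta)f(X))^{\tau/2}$. By Markov's inequality, the success probability is at least $1-(1+\delta)^{-\tau/2}\ge\delta/2$. $\square$

*Proof of Theorem 1.1* Initially $\Delta(F)\le k=\sigma$. Suppose that a round starts with $\Delta(F)\le\sigma$ and does not accept. With probability at least $1/J$, we choose the subspace $H$ of Lemma 4.1. Since $\dim H=k+1$, it contains a unit vector $u^*$ with $\Pi^*u^*=0$. Then
$$\Delta(H\cap u^\perp)=\Delta(H)+|\Pi^*u|^2\le(1-2\gamma)\sigma+|u-u^*|^2.$$
Put $\rho=\sqrt{\gamma\delta/4}$. The unit sphere of $H$ is covered by $(3/\rho)^{k+1}$ caps of radius $\rho$, so $|u-u^*|\le\rho$ with probability at least $(\rho/3)^{k+1}$. The invariant $\Delta(F)\le\sigma$ therefore survives a round with probability $2^{-O(k\log(2k/\varepsilon))}$.

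In the last round, any $X$ that passes case 1 has $\lambda(X)\le s(X)\le(1+\gamma)\sigma\le\delta$. The list stays empty, so Lemma 4.1 forces acceptance. There are $O(T\log(2k/\varepsilon))$ rounds. Thus the algorithm accepts, and the event of Lemma 4.2 occurs, with the probability claimed.

An accepted matrix has $f(X)\le V+2\eta\le(1+3\delta)\mathrm{OPT}^2$. The fit is therefore at most $(1+\delta)^3\mathrm{OPT}$. By Lemma 2.1, the approximation factor for the original input is at most $(1+\delta)^4\le1+\varepsilon$. $\square$

## 5 Lower Bounds

Put $L=\log E$. Asymptotic notation in this section refers to $E\to\infty$. A *sparse system* is a system of homogeneous linear equations in $\pm1$ variables, with coefficients $\pm1$, at most six variables per equation, and $O(1)$ equations per variable. It *encodes* a formula $\varphi$ if it is solvable when $\varphi$ is satisfiable, while otherwise every assignment violates a number of equations linear in the number of variables.

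**Lemma 5.1** *A 3-CNF formula $\varphi$ with $\ell$ clauses can be encoded in polynomial time by a sparse system with $\ell'=\ell\log^{O(1)}\ell$ variables. If $m$ and $km/\ell'$ exceed a suitable constant, it can also be encoded, in time $(km)^{O(1)}$, by a sparse system on the cells of an $m\times k$ grid in which each equation lies within one row or one column.*

*Proof* By [8] and the occurrence reduction of [18], $\varphi$ can be transformed into a formula with $\ell\log^{O(1)}\ell$ clauses, each on three distinct variables, in which every variable occurs $O(1)$ times. This formula is satisfiable if $\varphi$ is. Otherwise, every assignment falsifies a constant fraction of its clauses.

Represent true by $+1$. Replace a clause with literals $z_1,z_2,z_3$ by $z_1+z_2+z_3+z_4+z_5=z_0$, where $z_0,z_4,z_5$ are new variables. When $z_0=1$, this is solvable exactly when the clause holds. Join the variables $z_0$ of the different clauses by equalities along a constant-degree expander. If few equalities fail, then after a global sign change almost all the $z_0$ equal $1$. This gives the first system.

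For the second, take disjoint copies of the first until the size is a small constant multiple of $km$. Distribute the variables and equations evenly among the columns, and give each variable a cell in its column.

For each occurrence of a variable in an equation, find a row in which both of their columns have a free cell. Put copies of the variable in these two cells, which coincide if the columns do. Link them to the original cell by a column equality and a row equality. Write the equation using the copies in its own column.

Every column stays less than half full, so the required row always exists. Each violated original equation forces a violation among the equations introduced for it. $\square$

### 5.1 Lines

*Proof of Theorem 1.3(b)* Take the first system of Lemma 5.1. Multiply the left side of each equation by $3$ and add two new variables to it. The system still encodes $\varphi$, and now no equation has all its coefficients of equal magnitude. For large $c$, the number $m$ of variables is at most $E/L$.

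For each equation $g^\top z=0$ and each $j$ in its support, create the point $a_j=e_j-2g_jg/|g|^2$. These points form an orthonormal basis of the coordinate subspace on that support. Add at least one copy of every $e_j$, so that $\sum_{a\in P}aa^\top=c_1I$ for a constant $c_1$. Then $n=c_1m$.

Represent a line by a vector $z$ on it with $|z|^2=m$, and put $\xi_a=1-(a^\top z)^2$. The $\xi_a$ have mean zero, and the squared distance from $a$ to the line is
$$\Big(1-\frac1m\Big)\Big(1+\frac{\xi_a}{m-1}\Big).$$
A solution of the system makes every $\xi_a$ zero.

Suppose instead that $\varphi$ is unsatisfiable, and let $z'=\operatorname{sign}(z)$. If $g^\top z'\ne0$, then $|a_j^\top z'|=1$ forces $|g_j|=|g|^2/|g^\top z'|$, which cannot hold for every $j$ in the support. There are only finitely many coefficient and sign patterns. So, by continuity, for each violated equation one of its points $e_j$ or $a_j$ has $|\xi_a|=\Omega(1)$. The mean of $|\xi_a|$ is therefore $\Omega(1)$, and so is the mean of $(\xi_a)_+^2$.

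Let $q=\tau/2$. For $|y|\le1$ we have $(1+y)^q\ge1+qy+\frac14q(q-1)y_+^2$. If $\tau\le m$, every line thus has fit at least $1+\Omega((\tau-2)/m^2)$ times the value attained in the satisfiable case. If $\tau>m$, monotonicity of power means gives a ratio $1+\Omega(1/m)$. Since $E=\min\{\sqrt{\tau/\varepsilon},1/\varepsilon\}$ and $\tau-2\ge\tau/(3L)$, both ratios are $1+\Omega(\varepsilon L)$. $\square$

### 5.2 $k$-Subspaces

The following lemma turns tests on sparse vectors into a bound on total violation. A vector is *$w$-sparse* if it has at most $w$ nonzero coordinates.

**Lemma 5.2** *Let $w\le N$, and let $W\preceq I$ be a symmetric $N\times N$ matrix whose quadratic form is nonnegative on $6w$-sparse vectors. Let $g_1,g_2,\dots$ be $6$-sparse unit vectors with disjoint supports, on which the diagonal entries of $W$ are at most $\alpha$. Let $d_u\ge0$, and put $y_S=\sum_{u\in S}d_ug_u$. Suppose that $\alpha'\ge0$ and*
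$$\Big(\sum_{u\in S}d_u^2\Big)^2\le\alpha'\,y_S^\top Wy_S\qquad\text{whenever }|S|\le w.$$
*Then $\sum_ud_u^2\le\alpha'(6\alpha N/w+1)$.*

*Proof* Pad the list with zeros to length $N$, and let $S$ be a uniformly random $w$-subset. Put $D=\sum d_u^2$, $y=\sum d_ug_u$ and $\pi=w/N$. Two given indices both lie in $S$ with probability $\pi_2\le\pi^2$. Each $g_u^\top Wg_u$ is at most the trace of a positive semidefinite principal submatrix, hence at most $6\alpha$. By Jensen's inequality,
$$(\pi D)^2\le\alpha'\Big((\pi-\pi_2)\sum_ud_u^2\,g_u^\top Wg_u+\pi_2\,y^\top Wy\Big)\le\alpha'(6\pi\alpha D+\pi^2D).\qquad\square$$

*Proof of Theorem 1.3(a)* Let $w_0=\min\{\tau\varepsilon,k\}$, so that $T=\min\{w_0/\varepsilon^2,\sqrt{kw_0}/\varepsilon\}\ge w_0/\varepsilon$. For a large constant $C_2$, set
$$w=\lfloor w_0/L^2\rfloor,\quad m=\lfloor T/L^8\rfloor,\quad m_0=\min\{k,m\},\quad\zeta=C_2\sqrt{wL/m_0},$$
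$$b^2=\frac1{L^2\max\{k,m\}},\quad\kappa=kb^2,\quad\kappa'=mb^2,\quad s=kmb^2=\frac{m_0}{L^2}.$$
For large $c$ we have $1\le w\le m_0/L^2$, and
$$\zeta=O(L^{-1/2}),\qquad\frac{\zeta^2s}w=O(1/L),\qquad\zeta\kappa=\frac{C_2\sqrt{wL}}{L^2}\min\Big\{\frac1{\sqrt m},\frac{\sqrt k}m\Big\}\ge\varepsilon L.\tag{10}$$

Encode $\varphi$ on an $m\times k$ grid by Lemma 5.1, and multiply each variable by an independent random sign. Let $\mathcal P$ be the centrally symmetric polytope of matrices in $[-1,1]^{m\times k}$ that satisfy the resulting equations. For $a=(x,y)\in\mathbb R^k\times\mathbb R^m$, define
$$h(x,y)=\max_{W\in\mathcal P}y^\top Wx,\qquad\nu(a)=\kappa'|x|^2+\kappa|y|^2,$$
$$\theta(a)=\kappa'|x|^2+(1-\kappa)|y|^2+2b\,h(x,y)+2\zeta\nu(a).$$
Call $a$ *admissible* if $x$ and $y$ are $6w$-sparse and one of them is $1$-sparse. For admissible $a$ with $\nu(a)=1$, the bound $0\le h(x,y)\le\sqrt{6w}\,|x||y|$ gives $1\le\theta(a)\lesssim1/\kappa$.

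Take an $E^{-C_3}$-net of these normalized vectors, for a large constant $C_3$. The set $P$ consists of the points $a/\sqrt{\theta(a)}$ for $a$ in the net, rounded to $O(L)$ bits. The function $h$ is computed by linear programming. We have $n=2^{O(wL)}=2^{O(\sqrt E)}$ and $n^{1/\tau}=1+o(\varepsilon)$. Since $\varepsilon\ge1/E$, and the relevant Lipschitz constants are polynomial in $E$, the errors from the net and the rounding are $o(\varepsilon)$.

**Claim 1** If $\varphi$ is satisfiable, then with probability $1-o(1)$ some $k$-subspace $F$ has $\mathcal{RD}_\infty(F,P)\le1+o(\varepsilon)$.

**Claim 2** If some $k$-subspace $F$ has $\mathcal{RD}_\infty(F,P)\le1+3\varepsilon$, then $\varphi$ is satisfiable.

In the event of Claim 1, any $(1+\varepsilon)$-approximation for $\mathcal{RD}_\tau$ has $\mathcal{RD}_\infty\le1+2\varepsilon$. So the two claims prove the theorem. In both proofs we write
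$$\Pi_F=\begin{pmatrix}I-B&C^\top\\C&A\end{pmatrix},\qquad d(a,F)^2=x^\top Bx-2y^\top Cx+|y|^2-y^\top Ay.$$

*Proof of Claim 1* Fix a solution before choosing the random signs. It becomes a uniformly random sign matrix $W\in\mathcal P$. Put $Z=bW$. We use the norm and restricted isometry bounds for sign matrices [22, Thms. 5.39 and 5.65]. With probability $1-o(1)$, they give $\rho:=\|Z\|^2=O(L^{-2})$ and
$$|Zx|^2\le(1+\zeta)\kappa'|x|^2,\qquad|Z^\top y|^2\ge(1-\zeta)\kappa|y|^2$$
for all $6w$-sparse $x$ and $y$. Let $F$ be spanned by the orthonormal columns of the matrix with upper block $(I-Z^\top Z)^{1/2}$ and lower block $Z$. Then $B=Z^\top Z$, $A=ZZ^\top$ and $C=Z(I-B)^{1/2}$.

We next bound the entries of $C-Z$. Let $z^\top$ be a row of $Z$, and let $B_0=B-zz^\top$, which is independent of $z$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$|z^\top B_0^ue_i|\lesssim b\sqrt L\,(u+1)\rho^u$$
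for all rows, all $i$ and all $u\ge0$. The identity $B^l=B_0^l+\sum_{u<l}B^{l-1-u}zz^\top B_0^u$ then gives $|z^\top B^le_i|\lesssim b\sqrt L\,(l+1)^2\rho^l$. Summing the power series of $(I-B)^{1/2}$ shows that each entry of $C-Z$ is $O(bL^{-3/2})$.

Since $\zeta\sqrt{\kappa\kappa'}=C_2b\sqrt{w/L}$, every admissible $a$ satisfies
$$2|y^\top(C-Z)x|\le2\zeta\sqrt{\kappa\kappa'}\,|x||y|\le\zeta\nu(a).$$
Also $-y^\top Zx\le b\,h(x,y)$. Together these bounds give $d(a,F)^2\le\theta(a)$. $\square$

*Proof of Claim 2* For admissible $a$ with $\nu(a)=1$, the hypothesis and (10) give $d(a,F)^2\le\theta(a)+O(\varepsilon/\kappa)\le\theta(a)+\zeta$. Put
$$\hat A=A-(1-3\zeta)\kappa I,\qquad\hat B=(1+3\zeta)\kappa'I-B.$$
By homogeneity, and after replacing $x$ by $-x$, every admissible $(x,y)$ satisfies
$$2\big(y^\top Cx-b\,h(x,y)\big)\le x^\top\hat Bx+y^\top\hat Ay.$$
Taking $x=0$ or $y=0$ shows that $\hat A$ and $\hat B$ are nonnegative on $6w$-sparse vectors. Both are at most $I$. Scaling $x$ and $y$ by reciprocal factors gives
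$$\big(y^\top Cx-b\,h(x,y)\big)_+^2\le(x^\top\hat Bx)(y^\top\hat Ay).\tag{11}$$

*Step 1: Almost all rows and columns are light.* Since $\operatorname{tr}A=\operatorname{tr}B$, the nonnegative traces of $\hat A$ and $\hat B$ sum to $6\zeta s$. Let $K=L^{1/4}$. Call row $j$ *light* if $\hat A_{jj}\le K\zeta\kappa$, and column $i$ *light* if $\hat B_{ii}\le K\zeta\kappa'$. The others are *heavy*. A cell is light if its row and column are both light. At most a $6/K$ fraction of the rows, and of the columns, are heavy. Hence
$$\sum_{j\text{ heavy}}A_{jj}+\sum_{i\text{ heavy}}B_{ii}=O(1/K+\zeta)\,s=o(s).\tag{12}$$

*Step 2: Violations on light cells are small.* Let $\omega=K\zeta(6K\zeta s/w+1)$, which is $o(1)$ by (10). Fix a light column $i$. Consider inequalities $g_u^\top We_i\le h_u$ that hold for all $W\in\mathcal P$, where the $g_u$ are $6$-sparse unit vectors with disjoint supports on light rows. Put $d_u=(g_u^\top Ce_i-bh_u)_+$.

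Apply (11) with $x=e_i$ and $y=y_S$. Its left side is at least $(\sum_{u\in S}d_u^2)^2$, so Lemma 5.2 gives $\sum_ud_u^2\le\omega\kappa'$. The same argument in a light row gives the bound $\omega\kappa$.

Put $z=C/b$ and sum over columns and rows. For any collection of such inequalities on disjoint sets of light cells, the total squared violation by $z$ is at most $2\omega km$. In particular,
$$\sum_{\text{light}}(|z_{ji}|-1)_+^2=o(km).\tag{13}$$

*Step 3: Almost all entries of $z$ are close to $\pm1$.* Let $j$ be a light row. For $w$-sparse $y$, the Cauchy–Schwarz inequality gives $(e_j^\top\hat Ay)^2\le\hat A_{jj}\,y^\top\hat Ay$. Apply Lemma 5.2 with $g_l=\operatorname{sign}(A_{jl})e_l$ and $d_l=|A_{jl}|$, over the light rows $l\ne j$. It yields $\sum_lA_{jl}^2\le\omega\kappa$ for this range of $l$. Also $A_{jj}\le2\kappa=o(1)$.

Every row $j$ of $A$ has squared norm at most $A_{jj}$. Combining these bounds with (12), we get $\|A\|_F^2=o(s)$. Since $\Pi_F$ is a projector,
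$$\|C\|_F^2=\operatorname{tr}A-\|A\|_F^2\ge(1-o(1))s.$$
Row $j$ and column $i$ of $C$ have squared norms at most $A_{jj}$ and $B_{ii}$, respectively. So (12) gives $\sum_{\text{light}}z_{ji}^2\ge(1-o(1))km$.

By (13) and Cauchy–Schwarz, $\sum_{\text{light}}(z_{ji}^2-1)_+=o(km)$. It follows that $\sum_{\text{light}}(1-z_{ji}^2)_+=o(km)$ as well. Thus all but $o(km)$ cells are light and satisfy $|z_{ji}-\operatorname{sign}z_{ji}|\le1/12$.

Finally, suppose that $\varphi$ is unsatisfiable. Then $\operatorname{sign}(z)$ violates $\Omega(km)$ equations. Each cell occurs in $O(1)$ equations, so $\Omega(km)$ of these have disjoint supports and avoid the exceptional cells. The matrix $z$ violates each of them by at least $1/2$, and by at least $1/(2\sqrt6)$ after normalization. This contradicts Step 2. $\square$

## 6 Conclusion

For $\tau\ge2$, the exponent $\tau k^2/\varepsilon$ of [20] can be replaced by $k\min\{\tau/\varepsilon,\sqrt{\tau k/\varepsilon},k/\varepsilon\}$, while the running time stays linear in $nd$. The new exponent is conditionally optimal, up to polylogarithmic factors, in the ranges of Theorem 1.3.

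Two cases are not settled here. The algorithm needs $f$ to be convex, so it does not cover $1\le\tau<2$. The lower bounds do not cover the case where $k$ is large and $\tau\varepsilon$ is small. In particular, we do not know whether $\min\{k/\varepsilon,k^{3/2}/\sqrt\varepsilon\}$ is the optimal exponent for fixed $\tau>2$ when $k$ and $1/\varepsilon$ grow together.

## Appendix: Proof of Corollary 1.2

Let $\pi$ be the success probability guaranteed by Theorem 1.1. Make $\lceil1/\pi\rceil$ independent runs and keep the subspace of least fit. All runs fail with probability at most $1/e$. The factor $2^{O(k)}\varepsilon^{-O(1)}$ in the cost of one run is absorbed by the stated bound.

For $\tau=\infty$, one may instead solve the problem with $\tau'=\max\{2,3\varepsilon^{-1}\ln n\}$ and accuracy $\varepsilon/3$. Since $\mathcal{RD}_\infty\le\mathcal{RD}_{\tau'}\le e^{\varepsilon/3}\mathcal{RD}_\infty$, the approximation factor is at most $e^{2\varepsilon/3}\le1+\varepsilon$. Substituting $\tau'$ into $T$ gives the second bound. $\square$
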